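# IDENTIFIABILITY PROPERTIES OF NEAREST NEIGHBOR DENSITY ESTIMATORS WITH A FIXED FRACTION OF NEIGHBORS

Claude

*Autonomous unpublished manuscript*

When the number of neighbors is a fixed fraction $\alpha$ of the sample, the Loftsgaarden–Quesenberry estimator estimates not the density $f$ but the radius $R_\alpha(z)$ of the ball about $z$ which has probability $\alpha$. We ask whether this one function determines $f$. On the unit sphere of any dimension, every density is so determined, among all densities, for every $\alpha$ outside a Lebesgue null set depending on $f$. No smoothness is assumed. In $R^p$ the statement fails: for every $p$ and every $\alpha$ there are distinct smooth positive densities with the same $R_\alpha$. However, every density on $R^p$ is determined among densities by $R_\alpha$ and $R_{1-\alpha}$ together, for almost every $\alpha$. The uniqueness proofs rest on a reciprocity law for the spheres through two points. This law also yields a modified nearest neighbor rule which is strongly consistent for bounded regression under every nonatomic design in a separable Hilbert space.

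*AMS subject classifications.* 62G07, 62E10, 44A12.

*Key words and phrases.* Nearest neighbor estimators, identifiability, Pompeiu problem, directional quantiles, strong consistency.

**1. Introduction.** Suppose that $X_1, \cdots, X_n$ is a sample from a law $P$ with density $f$ on $R^p$. Write $B(z,t)$ for the closed ball with center $z$ and radius $t$, and $R(k,z)$ for the $k$th smallest distance from $z$ to an observation. The estimator of Loftsgaarden and Quesenberry (1965) is

$$g_n(z) = \frac{k}{n \operatorname{vol} B(z, R(k,z))}.$$

The corresponding bandwidth estimator fixes the radius and counts the observations in the ball. Moore and Yackel (1977) showed that when $k \to \infty$ and $k/n \to 0$, consistency theorems pass from either estimator to the other.

This paper compares the two when the amount of smoothing is held fixed. That is the situation in fixed bandwidth tests (Anderson, Hall and Titterington (1994)) and in geometric inference with a fixed mass parameter (Chazal, Cohen-Steiner and Mérigot (2011)). Neither estimator then converges to $f$ in general, and the question is whether its limit still identifies $f$. For the bandwidth estimator on $R^p$ it always does, since the Fourier transform of a ball vanishes only on a null set. For $g_n$, define

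$$R_\alpha(z) = \min\{t : P\{B(z,t)\} \ge \alpha\}, \qquad 0<\alpha<1. \tag{1.1}$$

For all but countably many $\alpha$, if $k/n \to \alpha$ then $g_n(z) \to \alpha/\operatorname{vol} B(z,R_\alpha(z))$ w.p. 1. So the question is whether $R_\alpha$ determines $f$. The balls now depend on $f$, and the problem is no longer one of deconvolution.

The closest earlier work concerns the uniform law on a sphere. Ungar (1954) and, in higher dimensions, Schneider (1969) proved that a continuous function is determined by its integrals over the caps of one radius, unless the radius belongs to a countable dense set. They use rotation invariance in an essential way. On the circle any density can be made uniform by a change of variable, but no such reduction preserves caps in higher dimensions. Our main result is that invariance is not needed.

Let $S$ be the unit sphere in $R^{p+1}$, $p \ge 1$, with geodesic distance $d$, and let $B(z,t)$ and $R_\alpha$ refer to this distance. As in Section 3 of Moore and Yackel, densities may be taken with respect to a general measure $\mu$. We assume that $\mu$ is $\sigma$-finite and that

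$$\mu\{y : d(y,z) = t\} = 0 \quad \text{for all } z \text{ and } t. \tag{1.2}$$

Densities which agree almost everywhere are not distinguished.

THEOREM 1.1. *Let $f$ be any density on $S$ with respect to a measure $\mu$ satisfying* (1.2).

(a) *There is a set $N(f) \subset (0,1)$ of Lebesgue measure zero such that, for $\alpha$ not in $N(f)$, no other density with respect to $\mu$ has the same function $R_\alpha$ as $f$.*

(b) *If $\mu$ is surface measure and $f$ is continuous and positive, there are only countably many $\alpha$ for which another continuous density has the same $R_\alpha$.*

One null set serves for all competitors of $f$ at once. The uniform law shows that it can be dense. Since $\cos R_\alpha(z)$ is the upper $\alpha$-quantile of $\langle z, X_1\rangle$, part (a) is also a Cramér–Wold theorem for directional data in which only one quantile of each projection is given.

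COROLLARY 1.1. *In the setting of Theorem* 1.1 (a), *let $P$ have density $f$ and let $\alpha$ lie outside $N(f)$.*

(a) *A bounded measurable function whose $P$-integral is zero over every cap of probability $\alpha$ vanishes $P$-almost everywhere.*

(b) *Let $k/n \to \alpha$ and*

$$T_n = \sup_z \left| \frac{k}{nP\{B(z,R(k,z))\}} - 1 \right|.$$

*If the sample comes from $P$, then $n^{1/2}T_n$ is bounded in probability. If it comes from any other density with respect to $\mu$, then $\liminf T_n > 0$ w.p.* 1.

Thus on $S$, for almost every $\alpha$, nearest neighbor averaging distinguishes all bounded regression functions, and the estimator (3.2) of Moore and Yackel gives a test of fit consistent against all densities.

In $R^p$ information can be lost. The next theorem shows what restores it, and that the ambiguity cannot be confined to the central part of the distribution.

THEOREM 1.2. *Let $P$ have any Lebesgue density $f$ on $R^p$. For almost every $\alpha$ the following holds. A Lebesgue density $f^*$ which has the same $R_\alpha$ as $f$ is equal to $f$, provided that either*

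(a) *$f^*$ also has the same $R_{1-\alpha}$ as $f$, or*

(b) *$f^* = f$ on the union of the open halfspaces $H$ with $P\{H\} \le \alpha$.*

In (a), the data are the limiting distances to the $k$th nearest and the $k$th farthest observation. Some such supplement is necessary.

THEOREM 1.3. *Let $0<\alpha<1$ be arbitrary. Suppose that either*

(a) *$p \ge 1$ and $f(x)$ is proportional to $(1+|x|^2)^{-p}$, or*

(b) *$p \ge 3$ is odd and $f$ is a positive, infinitely differentiable, spherically symmetric density on $R^p$, such as the standard normal.*

*Then there is an infinite dimensional linear space of bounded smooth functions $h$ such that, whenever $\sup|h|<1$, the function $f(1+h)$ is a density with the same $R_\alpha$ as $f$.*

In Euclidean space, therefore, the equivalence of the two estimators does not extend to identifiability, however small $\alpha$ may be.

The probability of a ball satisfies a wave equation in the center and radius. Our problem is thus a Dirichlet problem for a hyperbolic equation, where exceptional parameter values have been familiar since Bourgin and Duffin (1939). Section 2 gives a symmetry which takes the place of rotation invariance. Section 3 uses it to show that competitors of $f$ at nearby values of $\alpha$ cannot all be close to one another, and then appeals to separability. That last step is modeled on the proof that a symmetric operator on a separable space has countably many eigenvalues; compare Biliotti, Exel, Piccione and Tausk (2006) on conjugate points. Section 4 treats $R^p$, and Section 5 applies the same symmetry to consistency in Hilbert space.

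Only the uniform kernel is considered. We do not know whether $N(f)$ can always be taken countable, or whether Theorem 1.3 (b) holds for even $p$.

**2. A reciprocity law for spheres.** In this section and the next, $\mathscr P$ is the set of laws on $S$ which have a density with respect to $\mu$. It is separable in the distance $\|Q-Q'\| = \sup_A |Q\{A\} - Q'\{A\}|$. We identify the cap $B(z,t)$ with the point $(z,t)$ of $S \times [0,\pi]$. By (1.2), $Q\{B(z,t)\}$ is jointly continuous for each $Q$ in $\mathscr P$.

Fix $P$ in $\mathscr P$. By the triangle inequality its function $R_\alpha$ is Lipschitz with constant 1, and its values lie in $(0,\pi)$. Say that $Q$ *matches $P$ at $\alpha$* if $Q\{B\} = \alpha$ for every cap $B$ with $P\{B\} = \alpha$.

A *ray* is a pair $\ell = (x,\omega)$, where $x$ is in $S$ and $\omega$ is a unit tangent vector at $x$. Put

$$z_\ell(t) = x\cos t + \omega \sin t, \qquad C(\ell,t) = B(z_\ell(t),t), \qquad 0 \le t \le \pi.$$

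These caps grow from $\{x\}$ to $S$, with $x$ on the bounding sphere throughout. A point $y \ne x$ belongs to $C(\ell,t)$ if and only if $t \ge \tau(\ell,y)$, where $\tau(\ell,y)$ in $(0,\pi)$ is given by

$$\cot \tau(\ell,y) = \frac{\langle \omega,y\rangle}{1-\langle x,y\rangle}.$$

Hence $t \mapsto Q\{C(\ell,t)\}$ is the distribution function of $\tau(\ell,Y)$ when $Y$ has law $Q$. Let $E_Q$ denote expectation over the ray $\ell$ when $x$ has law $Q$ and $\omega$ is uniform given $x$.

LEMMA 2.1. *For $Q, Q'$ in $\mathscr P$ and any bounded Borel function $\Psi$ of caps,*

$$E_{Q'} \int_0^\pi \Psi(C(\ell,t))\, d_t Q\{C(\ell,t)\} = E_{Q} \int_0^\pi \Psi(C(\ell,t))\, d_t Q'\{C(\ell,t)\}. \tag{2.1}$$

PROOF. Fix $x \ne y$, and let $\varrho$ be the reflection of $R^{p+1}$ which exchanges them. Let $\ell = (x,\omega)$ and $\tau = \tau(\ell,y)$. The center $z = x\cos\tau + \omega\sin\tau$ is equidistant from $x$ and $y$, so

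$$z = \varrho z = y \cos\tau + \varrho\omega \sin\tau.$$

Thus the cap of the ray $(x,\omega)$ which has $y$ on its boundary is also the cap of the ray $(y,\varrho\omega)$ which has $x$ on its boundary. If $\omega$ is uniform at $x$, then $\varrho\omega$ is uniform at $y$. Average $\Psi$ of this cap over $\omega$, and integrate with respect to $Q'(dx)\,Q(dy)$, under which the diagonal is null. The two descriptions of the cap give the two sides of (2.1). ∎

The argument has a finite version. Given more than $k$ distinct points $x_i$, let $w_{ij}$ be the probability that $x_j$ is among the first $k$ other points absorbed along a random ray from $x_i$. Then $(w_{ij})$ is symmetric, so its columns as well as its rows sum to $k$. For $p=2$ and $k=1$ this is the known fact that the exterior dihedral angles at a vertex of an ideal polyhedron sum to $2\pi$ (see Rivin (1996)).

For $0<s<1$, let $t_s(\ell)$ be the least $t$ with $P\{C(\ell,t)\} = s$, and write $C_s = C(\ell,t_s(\ell))$. Taking for $\Psi(B)$ the indicator of $P\{B\}<s$ in (2.1) gives

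$$E_{Q'}\, Q\{C_s\} = E_Q\, Q'\{C_s\}, \qquad \text{and in particular} \qquad E_P\, Q\{C_s\} = s. \tag{2.2}$$

Taking $Q'=P$ and changing variables gives

$$E_P \int_0^\pi \Psi(C(\ell,t))\, d_tQ\{C(\ell,t)\} = \int_0^1 E_Q \Psi(C_s)\, ds. \tag{2.3}$$

The next lemma is uniqueness in the Cauchy problem for the wave equation, in a form which needs no regularity of $P$ or $Q$.

LEMMA 2.2. *Suppose that $Q$ in $\mathscr P$ matches $P$ at $\alpha$, and that $E_Q w(C_\alpha) = E_P w(C_\alpha)$ for every continuous function $w$ of caps. Then $Q=P$.*

PROOF. Write $R=R_\alpha$ and $a(t) = (\sin t)^{1-p}$. Let $\phi$ be a spherical harmonic, with $\Delta\phi = -\Lambda\phi$. Consider the equation

$$(aq')' + \Lambda a q = 0, \qquad 0<t<\pi.$$

For $p \ge 2$ it has a regular singular point at $0$ with exponents $0$ and $p$, and for $p=1$ it has constant coefficients. In either case there is a solution with $q(0+)=1$ and $q'$ bounded near $0$. For a locally Lipschitz function $r(z)$ with values in $(0,\pi)$, put

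$$J_r = a(r)\{\phi\, q'(r) + q(r)\langle \nabla\phi,\nabla r\rangle\}.$$

Note that $J_R$ is bounded.

Fix $x$, let $\rho(z) = d(z,x)$, and define the vector field

$$V(z) = \nabla\phi(z) \int_{\rho(z)}^{\max(\rho(z),R(z))} a(t)q(t)\, dt.$$

It is locally Lipschitz away from $x$. Almost everywhere on $\{\rho<R\}$, the differential equation gives $\operatorname{div} V = J_R - J_\rho$. Off this set $V=0$, so $\operatorname{div}V = 0$ almost everywhere there. If $p\ge2$, then $|V| = o(\rho^{1-p})$ near $x$, and the flux of $V$ through a small sphere about $x$ tends to zero. If $p=1$, then $V$ is Lipschitz on all of $S$. By the divergence theorem, $J_R$ and $J_\rho$ have the same integral over $\{\rho<R\}$.

Use polar coordinates $z = z_\ell(t)$ about $x$. The element of area is $a(t)^{-1}\,dt\,d\omega$, and

$$J_\rho = a(t)\, \frac{d}{dt}\{\phi(z_\ell(t))\,q(t)\}.$$

The condition $\rho<R$ says that $P\{C(\ell,t)\}<\alpha$, that is, $t<t_\alpha(\ell)$. So with $w(z,t) = \phi(z)q(t)$,

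$$\int_{d(z,x)<R(z)} J_R(z)\, dz = \int \{w(C_\alpha) - \phi(x)\}\, d\omega. \tag{2.4}$$

The caps $C_\alpha$ lie on the graph of $R$, a compact set on which $w$ is continuous, so the hypothesis applies to $w$.

Integrate (2.4) with respect to $(Q-P)(dx)$. The left side becomes

$$\int J_R(z)\,(Q-P)\{B(z,R(z))\}\,dz,$$

which is zero because $Q$ matches $P$. The term in $w$ is zero by hypothesis. Hence $\int\phi\, d(Q-P)=0$ for every spherical harmonic, and $Q=P$. ∎

**3. Identifiability results on the sphere.** Call $\alpha$ *ordinary* if

(i) every cap $B(z,t)$ with $P\{B(z,t)\}=\alpha$ has $t = R_\alpha(z)$, and

(ii) $t_s(\ell) \to t_\alpha(\ell)$ as $s \downarrow \alpha$, for $\mu$-almost every $x$ and almost every $\omega$.

All but countably many $\alpha$ are ordinary. For (i), let $R^+_\alpha(z)$ be the largest $t$ with $P\{B(z,t)\}=\alpha$. This function is also Lipschitz. The sets $\{(z,t) : R_\alpha(z)<t<R_\alpha^+(z)\}$ are open and disjoint, so only countably many are nonempty. For (ii), let $Q_0$ be a law equivalent to $\mu$. Then (ii) holds at every continuity point of the monotone function $s \mapsto E_{Q_0}t_s$.

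When $Q$ matches $P$ at $\alpha$, define the nonnegative functions of the ray

$$D_s = Q\{C_s\} - \alpha \quad (s>\alpha), \qquad Z_\delta = D_{\alpha+\delta}/\delta.$$

By (2.2), $E_PZ_\delta=1$. Moreover (2.2) links competitors at two different levels:

$$E_{Q'}D_s = s-\alpha \quad \text{if } Q' \text{ matches } P \text{ at } s. \tag{3.1}$$

We shall show that the same expectation under $Q$ itself is larger for many $s$ near $\alpha$, so that $Q'$ cannot be close to $Q$.

LEMMA 3.1. *Let $Q$ in $\mathscr P$ match $P$ at an ordinary $\alpha$. If $E_P|Z_\delta - Z| \to 0$ along a sequence $\delta \downarrow 0$, then for every continuous $w$*

$$E_Q w(C_\alpha) = E_P[Z\, w(C_\alpha)]. \tag{3.2}$$

*Consequently, if $Q \ne P$, then $\liminf_{\delta\downarrow0} E_P|Z_\delta-1|>0$.*

PROOF. In (2.3), let $\Psi(B)$ be $w(B)$ times the indicator of $\alpha \le P\{B\}<\alpha+\delta$, and divide by $\delta$. By (ii) the right side tends to $E_Qw(C_\alpha)$. The left side differs from $E_P[Z_\delta w(C_\alpha)]$ by at most $E_P[Z_\delta O_\delta]$, where $O_\delta$ is the oscillation of $w(C(\ell,t))$ on $t_\alpha \le t\le t_{\alpha+\delta}$. By (ii), $O_\delta \to 0$ boundedly almost everywhere. Since $Z_\delta$ converges in mean, $E_P[Z_\delta O_\delta]\to0$ and (3.2) follows. If $Z=1$, Lemma 2.2 gives $Q=P$. ∎

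THEOREM 3.1. *For any $P$ in $\mathscr P$, the set of $\alpha$ at which some $Q \ne P$ in $\mathscr P$ matches $P$ has Lebesgue measure zero.*

PROOF. Let $Q\ne P$ match $P$ at an ordinary $\alpha$. For small $\delta>0$ and $s>\alpha$ put

$$F(s) = E_Q \min(D_s,2\delta),$$

a nondecreasing function of $s$. Apply (2.3) with $\Psi(B)$ equal to $\min((Q\{B\}-\alpha)^+,2\delta)$ when $P\{B\}<\alpha+\delta$, and to $0$ otherwise. Because $Q\{C(\ell,t)\}$ is continuous in $t$, the result is

$$\int_\alpha^{\alpha+\delta} F(s)\, ds = \delta^2 E_P H(Z_\delta), \qquad H(u) = \int_0^u \min(v,2)\, dv. \tag{3.3}$$

For $u\ge0$ we have $H(u) = \frac12 + (u-1) + \eta(|u-1|)$, where $\eta(r)$ equals $r^2/2$ for $r\le1$ and $r-\frac12$ for $r \ge 1$. Since $E_PZ_\delta=1$ and $\eta$ is convex,

$$E_PH(Z_\delta) \ge \tfrac12 + \eta(E_P|Z_\delta-1|).$$

By Lemma 3.1 there is $c$ in $(0,1]$ such that the right side is at least $\frac12+c$ for all small $\delta$. For each such $\delta$, (3.3) provides $s_0$ in $(\alpha,\alpha+\delta)$ with $F(s_0) \ge s_0-\alpha+c\delta$. By monotonicity,

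$$F(s) > s-\alpha+c\delta/2 \qquad \text{for} \quad s_0<s<s_0+c\delta/2. \tag{3.4}$$

Suppose now that $Q'$ matches $P$ at $s>\alpha$ and that $\|Q-Q'\| \le c/4$. Since $\min(D_s,2\delta)$ lies between $0$ and $2\delta$, (3.1) gives

$$F(s) \le E_{Q'}D_s + 2\delta\|Q-Q'\| \le s-\alpha+c\delta/2.$$

Compare this with (3.4). For every small $\delta$, the interval $(\alpha,\alpha+2\delta)$ contains an open interval of length $c\delta/2$ at no point of which $P$ is matched by a law within $c/4$ of $Q$.

For each ordinary $\alpha$ in the set of the theorem, choose one such law $Q_\alpha$ and its constant $c_\alpha$. By separability of $\mathscr P$, these $\alpha$ can be divided into countably many classes $A$ with the following property: for some integer $j$, we have $c_\alpha \ge 1/j$ and $\|Q_\alpha-Q_\beta\| \le 1/(4j)$ for all $\alpha,\beta$ in $A$. The open intervals just constructed near a point of $A$ are then disjoint from $A$. So the closure of $A$ does not have Lebesgue density 1 at any point of $A$, and $A$ is null by the density theorem. ∎

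THEOREM 3.2. *Let $\mu$ be surface measure and let $P$ have a continuous positive density. There are only countably many $\alpha$ at which some $Q\ne P$ with a continuous density matches $P$.*

PROOF. Here every $\alpha$ is ordinary. Let such a $Q$ match $P$ at $\alpha$, and choose $M$ with $Q \le MP$, so that $D_s \le M(s-\alpha)$.

Both $P\{B(z,t)\}$ and $Q\{B(z,t)\}$ are continuously differentiable for $0<t<\pi$. If $t$ increases at unit rate and $z$ moves with velocity $\xi$, where $|\xi|\le1$, the derivative of the former is

$$\int_{d(y,z)=t} (1+\langle \xi,e_y\rangle) f(y)\, dy > 0.$$

Here $e_y$ is the unit tangent vector at $z$ pointing toward $y$. Thus the caps of $P$-probability $\alpha$ form a $C^1$ hypersurface, which each ray crosses transversally. Since $Q\{B\}$ is constant on this hypersurface, its differential there is $\kappa(B)$ times that of $P\{B\}$, with $\kappa$ continuous. It follows that $Z_\delta \to \kappa(C_\alpha)$ boundedly.

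Now $E_P\kappa(C_\alpha)=1$, and by Lemma 3.1 $\kappa(C_\alpha)$ is not almost surely $1$. Taking for $w$ in (3.2) a continuous extension of $\kappa$, we obtain

$$\lim_{s\downarrow\alpha} \frac{E_QD_s}{s-\alpha} = E_Q\kappa(C_\alpha) = E_P\kappa(C_\alpha)^2 = 1+2c$$

with $c>0$. If $Q'$ matches $P$ at $s$ and $\|Q-Q'\| \le c/M$, then (3.1) gives $E_QD_s \le (1+c)(s-\alpha)$. This is impossible for $s>\alpha$ sufficiently near $\alpha$. Form classes as in the preceding proof, with $c/M$ in place of $c/4$. Every point of a class is isolated from the right in that class, so each class is countable. ∎

PROOF OF THEOREM 1.1. Let $N(f)$ consist of the set in Theorem 3.1 and the $\alpha$ which are not ordinary. If $\alpha$ is ordinary and $Q$ in $\mathscr P$ has the same $R_\alpha$ as $P$, then $Q$ matches $P$ at $\alpha$ by (i). Parts (a) and (b) now follow from Theorems 3.1 and 3.2. ∎

PROOF OF COROLLARY 1.1. (a) Let $m$ be such a function, scaled so that $|m| \le \frac12$, and put $b = \int(1+m)\,dP$. The law $Q=(1+m)P/b$ gives probability $\alpha/b$ to every cap of $P$-probability $\alpha$. By (2.2), $b=1$. So $Q$ matches $P$ at $\alpha$, and hence $Q=P$.

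(b) Under $P$, the quantity $|P\{B(z,R(k,z))\} - k/n|$ is at most the largest discrepancy between $P$ and the empirical measure on open or closed caps. Caps are traces of halfspaces, so this discrepancy is $O_P(n^{-1/2})$ (Dudley (1978)).

Under $Q\ne P$ there is a $z$ with $Q\{B(z,R_\alpha(z))\}\ne\alpha$. If this probability exceeds $\alpha$, choose $t<R_\alpha(z)$ with $Q\{B(z,t)\}>\alpha$. Then $R(k,z)\le t$ eventually w.p. 1, while $P\{B(z,t)\}<\alpha$. In the other case choose $t>R_\alpha(z)$ with $Q\{B(z,t)\}<\alpha$. Then $R(k,z)>t$ eventually w.p. 1, while $P\{B(z,t)\}>\alpha$ by (i). ∎

**4. Identifiability results in Euclidean space.** Stereographic projection identifies $R^p$ with $S$ less a pole $o$. A cap corresponds to a ball, a halfspace or the exterior of a ball according as $o$ is outside it, on its boundary or inside it. The Euclidean function $R_\alpha$ describes only caps of the first kind, and this accounts for the difference between the two settings.

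PROOF OF THEOREM 1.2. Transfer $P$ and the law $Q$ of $f^*$ to $S$, and take $\mu$ to be surface measure. Discard the null set $N(f)$ of the transferred density. Discard also the countably many $\alpha$ for which the Euclidean form of (i) fails at $\alpha$ or at $1-\alpha$. Finally, discard those $\alpha$ for which

$$\{z \in S : P\{B(z,d(z,o))\}=\alpha\}$$

has an interior point. These sets are disjoint, so again only countably many $\alpha$ are lost. None of the discarded sets depends on $f^*$.

Let $B$ be a cap with $P\{B\}=\alpha$. If $B$ corresponds to a ball, then $Q\{B\}=\alpha$ because the functions $R_\alpha$ agree. Suppose that $B$ corresponds to the exterior of a ball. Under (a), that ball has $Q$-probability $1-\alpha$. Under (b), the open exterior is a union of open halfspaces, each of $P$-probability at most $\alpha$, so $f^*=f$ on it. In both cases $Q\{B\}=\alpha$.

By (i) and the last exclusion, caps of these two kinds are dense among the caps of $P$-probability $\alpha$. By continuity $Q$ matches $P$ at $\alpha$, and so $Q=P$. ∎

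PROOF OF THEOREM 1.3. It suffices to find an infinite dimensional space of bounded smooth $h$ such that $fh$ has integral zero over $R^p$ and over every ball $B(z,R_\alpha(z))$.

(a) Here $P$ corresponds to the uniform law on $S$. The balls in question correspond to the caps of a fixed radius $\theta$ which do not contain $o$. Let $0<\Lambda_1<\Lambda_2<\cdots$ be the positive Neumann eigenvalues of $-\Delta$ on such a cap which have rotationally symmetric eigenfunctions. These eigenfunctions have integral zero over the cap.

Suppose that $(\Delta+\Lambda_i)u=0$ in a neighborhood of a cap of radius $\theta$. The average of $u$ over rotations about the center is a multiple of the $i$th eigenfunction. So $u$ too has integral zero over the cap.

If infinitely many $\Lambda_i$ are eigenvalues of $-\Delta$ on $S$, the corresponding spherical harmonics span the required space. Otherwise take a set $I$ of $p+2$ indices for which $\Lambda_i$ is not such an eigenvalue, and put

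$$h_I = \Delta \prod_{i \in I} (\Delta+\Lambda_i)^{-1}\delta_o,$$

where $\delta_o$ is the unit mass at $o$. By Sobolev's theorem $h_I$ is continuous on $S$, and it has integral zero. By partial fractions it is a linear combination of the distributions $(\Delta+\Lambda_i)^{-1}\delta_o$. Away from $o$ each of these is smooth and satisfies $(\Delta+\Lambda_i)u=0$. So $h_I$ has integral zero over the caps in question. Disjoint sets $I$ give linearly independent $h_I$, because the rational functions of $\Delta$ which define them have different poles and $\delta_o$ has a nonzero component in every eigenspace.

(b) Let $L$ be a smooth odd function on the line, with compact support not containing $0$. Let $\nu$ be the spherically symmetric signed measure with $\nu\{|x|\le s\}=L(s)$ for $s>0$. It has total mass zero and a smooth compactly supported density, which we write as $fh$.

Consider the ball with diameter $[a,b]$ on the first coordinate axis, where $a+b>0$. A point with $|x|=s$ lies in it if and only if

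$$x_1/s \ge \gamma(s) = \frac{s^2+ab}{s(a+b)}.$$

For $|a|<s<b$, the fraction of the sphere $|x|=s$ inside the ball is proportional to $\int_{\gamma(s)}^1(1-v^2)^r\,dv$, where $r=(p-3)/2$ is an integer. Integration by parts gives

$$\nu\{\text{ball}\} = \text{const}\cdot(a+b)^{2-p}\int_{|a|}^b L(s)K(s;a,b)\, ds,$$

where

$$K(s;a,b) = s^{1-p}(s^2-ab)\{(s^2-a^2)(b^2-s^2)\}^r.$$

Since $LK$ is odd in $s$, the lower limit may be replaced by $a$.

The ball of probability $\alpha$ centered at the point $u$ of the axis has $a=u-R_\alpha(u)$ and $b=u+R_\alpha(u)$. As $f$ is smooth and positive, $R_\alpha$ is smooth with $|R_\alpha'|<1$. As $u\to\infty$, $a$ increases to a limit $a_\infty$, which is finite because $P\{x_1\ge a\}\ge\alpha$. By symmetry, $b=T(a)$ for an increasing diffeomorphism $T$ of $(-\infty,a_\infty)$ onto $(-a_\infty,\infty)$. Also $T(a)-a$ is bounded away from zero.

We shall construct smooth $M$ with

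$$\int_a^{T(a)} M(s)K(s;a,T(a))\, ds=0 \qquad \text{for all } a<a_\infty. \tag{4.1}$$

The symmetry $(a,b)\mapsto(-b,-a)$ shows that $M(-s)$ then satisfies (4.1) also, and we take $L(s)=M(s)-M(-s)$. The ball centered at the origin is covered by continuity.

Start at $s_0<-|a_\infty|$, which is outside the range of $T$, and put $s_{j+1}=T(s_j)$ until a point $s_m \ge a_\infty$ is reached. By monotonicity, for all but countably many $s_0$ we have $s_m>a_\infty$ and $s_i+s_j\ne0$ for all $i,j$. Fix such an $s_0$. Choose a closed interval $I_0$ about it so short that the intervals $I_j=T^j(I_0)$, $0\le j\le m$, are defined, the intervals $\pm I_j$ are disjoint, $I_0$ misses the range of $T$, and $I_m$ misses its domain.

Given a smooth $M_0$ supported in the interior of $I_0$, define $M_{j+1}$ on $I_{j+1}$ successively by

$$\int_{I_{j+1}\cap(-\infty,b)} M_{j+1}(s)K(s;a,b)\, ds = \int_{I_j\cap(-\infty,a)} M_j(s)K(s;a,b)\, ds, \qquad a=T^{-1}(b). \tag{4.2}$$

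The kernel on the left is $(b-s)^r$ times a smooth function which does not vanish at $s=b$. Differentiating $r+1$ times in $b$ gives a Volterra equation of the second kind. By induction the right side of (4.2) vanishes near the left endpoint, so the two equations are equivalent. Thus there is a unique smooth solution, it is linear in $M_0$, and it too vanishes near the left endpoint.

As a function of $s$, $K$ is a linear combination of finitely many fixed powers of $s$. Require every $M_j$ to be orthogonal to these powers on $I_j$. This places finitely many linear conditions on $M_0$, and leaves an infinite dimensional space. Under these conditions (4.2) also holds with the integrals taken to the right of $b$ and of $a$. Uniqueness for Volterra equations then shows, by induction, that each $M_j$ vanishes near the right endpoint of $I_j$.

So $M=\sum M_j$, extended by zero, is smooth. An interval $I_j$ containing neither $a$ nor $T(a)$ contributes nothing to (4.1), by orthogonality. If one of these two points lies in one of the intervals, then $a$ is in $I_j$ and $T(a)$ is in $I_{j+1}$ for some $j<m$. The two contributions cancel by (4.2) and orthogonality. This proves (4.1). The map from $M_0$ to $h$ is one-to-one because the intervals $\pm I_j$ are disjoint. ∎

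**5. Consistency results in Hilbert space.** Moore and Yackel define their estimators in any normed space. In infinite dimensions, however, averages over centered balls need not recover a bounded function (Preiss (1981); see also [17]), and the nearest neighbor rule can be inconsistent (Cérou and Guyader (2006); for recent work see Györfi, Pestov, Walk and Weiss (2026)). Universally consistent procedures of other kinds are known (Hanneke, Kontorovich, Sabato and Weiss (2021); Györfi and Weiss (2021)). Lemma 2.1 suggests a direct repair: put the point of estimation on the boundary of the ball. The dimensional constant in the covering lemma of Stone (1977) is then replaced by 1.

Let $\mu$ now be a nonatomic probability measure on a separable Hilbert space. Let $G$ be a jointly measurable centered Gaussian process with $EG(x)G(y)=\langle x,y\rangle$, independent of the data. For $y \ne x$ and $0<h<1$ define

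$$W_x(y) = \frac{G(y)-G(x)}{\|y-x\|^2}, \qquad U(x,y) = \mu\{v : W_x(v)>W_x(y)\},$$

$$K_h(x,y) = h^{-1}\Pr[U(x,y)<h], \qquad K_hf(x) = \int K_h(x,y)f(y)\,\mu(dy).$$

In finite dimensions, $\{W_x>\theta\}$ is for $\theta>0$ a ball with $x$ on its boundary.

Given pairs $(X_i,Y_i)$, average the $Y_i$ over the $k$ observations with largest $W_x(X_i)$, and let $m_n(x)$ be the expectation of this average over $G$. The estimator $m_n$ does not require knowledge of $\mu$. Write $\|\cdot\|_1$ for the norm in $L^1(\mu)$.

THEOREM 5.1. *Let $\mu$ be a nonatomic probability measure on a separable Hilbert space. Let $k\to\infty$ and $h=k/n\to0$.*

(a) *$K_h$ is symmetric and has $\mu$-integral* 1 *in each variable, and $\|K_hf-f\|_1\to0$ for every $f$ in $L^1(\mu)$.*

(b) *If the $X_i$ are independent with density $f$ with respect to $\mu$, then $\hat f_n=n^{-1}\sum K_h(\cdot,X_i)$ is a density and $\|\hat f_n-f\|_1\to0$ w.p.* 1.

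(c) *Let the $(X_i,Y_i)$ be independent and identically distributed, with $X_i$ of law $\mu$, $|Y_i|\le1$ and regression function $m$. Then for every $\varepsilon>0$*

$$\Pr\big[\|m_n-m\|_1 > \|K_hm-m\|_1+2k^{-1/2}+\varepsilon\big] \le e^{-n\varepsilon^2/8}.$$

*In particular $\|m_n-m\|_1\to0$ w.p.* 1.

PROOF. (a) For distinct $x,y,y'$ we have $W_x(y)\ne W_x(y')$ almost surely. So for almost every $G$ the function $W_x$ has a continuous distribution under $\mu$, and $U(x,\cdot)$ is uniform. Thus $K_h(x,\cdot)$ has integral 1.

Fix $x\ne y$ and put $e=(y-x)/\|y-x\|$. The process $\tilde G(v)=G(v)-2\langle v,e\rangle G(e)$ has the same law as $G$. Expanding the squares gives

$$\|v-x\|^2\{W_x(v)-W_x(y)\} = \|v-y\|^2\{\tilde W_y(v)-\tilde W_y(x)\}.$$

Hence $U(x,y)=\tilde U(y,x)$ almost surely, and $K_h$ is symmetric. It is therefore a contraction of $L^1(\mu)$. Since bounded Lipschitz functions are dense, it remains to show that for each $\varepsilon>0$

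$$\iint_{\|x-y\|>\varepsilon} K_h(x,y)\,\mu(dx)\,\mu(dy)\to0. \tag{5.1}$$

Let $X$ have law $\mu$ and be independent of $G$. Put $b(\theta)=\mu\{W_X>\theta\}$, and let $b_\varepsilon(\theta)$ be the part of this mass farther than $\varepsilon$ from $X$. Since $Eb_\varepsilon(j)\le e^{-j^2\varepsilon^2/2}$, almost surely $b_\varepsilon(j)\le e^{-j^2\varepsilon^2/4}$ for all large integers $j$. We claim that for each $\eta>0$, almost surely

$$b(j)>e^{-2\eta j^2} \qquad \text{for all large } j. \tag{5.2}$$

Granting this, $b$ is everywhere positive and $b_\varepsilon(\theta)/b(\theta)\to0$ as $\theta\to\infty$. Up to a null set, $\{y:U(X,y)<h\}$ is $\{W_X>\theta_h\}$, where $b(\theta_h)=h$ and so $\theta_h\to\infty$. Then (5.1) follows by bounded convergence.

For (5.2) we use the change of measure familiar from converse theorems for Gaussian channels. Put

$$L_j=\int \exp\{2j(G(y)-G(X))-2j^2\|y-X\|^2\}\,\mu(dy).$$

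Restrict the integral to a ball about $X$ of radius $r$ with $2r^2<\eta$, and apply Jensen's inequality. This shows that almost surely $L_j\ge e^{-\eta j^2}$ for large $j$.

Given $X=x$, the process $G'=G+2j\langle x,\cdot\rangle$ has density $\lambda(x)=\exp\{2jG'(x)-2j^2\|x\|^2\}$ with respect to the law of $G$. In terms of $\lambda$,

$$b(j)=\mu\{\lambda>\lambda(X)\}, \qquad L_j=\bar\lambda/\lambda(X), \qquad \text{where } \bar\lambda=\int\lambda\, d\mu.$$

Let $E_0$ denote expectation when $G'$ has the law of $G$. Almost surely $\lambda$ has a continuous distribution under $\mu$, so the set $A$ of those $x$ with $\mu\{\lambda>\lambda(x)\}\le e^{-2\eta j^2}$ has measure $e^{-2\eta j^2}$. Therefore

$$\Pr[b(j)\le e^{-2\eta j^2},\ L_j\ge e^{-\eta j^2}] \le E_0\int_A e^{\eta j^2}\bar\lambda\,\mu(dx) = e^{-\eta j^2}.$$

The Borel–Cantelli lemma gives (5.2).

(b) By (a), $\hat f_n$ is a density. Its mean is $K_hf$, and its variance is at most $K_hf/k$ because $K_h\le1/h$. So $E\|\hat f_n-K_hf\|_1\le k^{-1/2}$. Replacing one observation changes $\|\hat f_n-f\|_1$ by at most $2/n$. The bounded differences inequality (McDiarmid (1989)) states that a function of $n$ independent variables, each able to change it by at most $c$, exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/(nc^2))$. With (a) and the Borel–Cantelli lemma this proves (b).

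(c) We compare $m_n$ with a bandwidth estimator, following Moore and Yackel, and Devroye, Györfi, Krzyżak and Lugosi (1994). Let $I(x)$ be the set of $i$ with $U(x,X_i)<h$, and put

$$m_n^*(x)=k^{-1}E_G\sum_{i\in I(x)}Y_i, \qquad e_n(x)=E_G\big|k^{-1}\#I(x)-1\big|.$$

Of the set $I(x)$ and the set of the $k$ selected indices, one contains the other. Hence $|m_n-m_n^*|\le e_n$, and

$$\|m_n-m\|_1\le\Gamma=\|m_n^*-m\|_1+\|e_n\|_1.$$

Given $x$ and $G$, both $k^{-1}\sum_{I(x)}Y_i$ and $k^{-1}\#I(x)$ have variance at most $1/k$. So $E\Gamma\le\|K_hm-m\|_1+2k^{-1/2}$.

Replacing $(X_i,Y_i)$ by $(X_i',Y_i')$ changes each of $m_n^*(x)$ and $e_n(x)$ by at most $\{K_h(x,X_i)+K_h(x,X_i')\}/n$. By (a) it changes $\Gamma$ by at most $4/n$. The bounded differences inequality completes the proof. ∎
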